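\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{No-Regret Input-Warped Bayesian Optimization\\ by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-Library Input-Warped Bayesian Optimization (FLIWBO) lets the Gaussian-process upper confidence bound rule (GP-UCB) switch freely among $N$ warped kernels.
Ketabati Augustinsson and Bridges proved that its regret is at most $2\sqrt{C_{\mathrm{info}}NT\beta_T\Gamma_T}$ with high probability.
The hard step of their proof is a quoted confidence theorem, which controls the posterior error in a norm that changes with the data.
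We give a self-contained proof that works in one fixed Hilbert space per kernel.
The posterior error is read off from an orthogonal projection of the objective plus an ordinary martingale, and the squared step lengths of that martingale sum to at most twice the information gain.
Confidence then follows from the Cauchy--Schwarz and Azuma--Hoeffding inequalities.
We obtain the theorem with its original hypotheses, schedule and constant.
The same proof allows the term $300\Gamma_t\log^3(tN/\delta)$ in the schedule to be lowered to $24\Gamma_t\log(tN/\delta)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When each evaluation of an objective is expensive, Bayesian optimization relies on a Gaussian process (GP) to decide where to look next.
The quality of those decisions depends on the coordinates in which the kernel measures distance, and good coordinates can be learned by warping the inputs \citep{snoek2014}.
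A learned warp, however, makes the kernel depend on the data, whereas the classical analysis of GP-UCB fixes it in advance \citep{srinivas2010}.

\citet{source} showed that regret remains sublinear when the warp is picked from a finite library by an arbitrary history-dependent rule.
They place the objective in the reproducing kernel Hilbert space (RKHS) of every library kernel, or \emph{branch}, obtain confidence intervals on each branch, and add up the variances.
The first and last steps are short.
The difficulty is in the middle step, for which they quote Theorem~6 of \citet{srinivas2010}.
We show that this step needs only elementary Hilbert-space geometry and a standard tail bound.

\textbf{Method.}
We give the noise of round $s$ its own unit vector $e_s$.
Conditioning on $t$ observations then becomes an orthogonal projection $P_t$.
These projections are nested, so for any scalars $\eta_s$,
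\begin{equation}
P_t\sum_{s\le t}\eta_se_s=P_t\sum_{s\le t}\eta_s\,P_se_s .
\label{eq:idea}
\end{equation}
The vector $P_se_s$ is known before the noise $\eta_s$ is drawn.
The sum on the right is therefore a martingale, however the queries were chosen.

\textbf{Theory.}
From~\eqref{eq:idea} we derive the full regret theorem (Theorem~\ref{thm:main}).
One Gram--Schmidt step bounds both the martingale's increments and the accumulated posterior variance.
No concentration inequality, bandit lemma or lemma of the source paper is used without proof.

\section{Related Work}
\label{sec:related-work}

The theorem is due to \citet{source}, and we keep their Sobolev transfer and their sum over branches in condensed form.
Our contribution is the route to confidence through~\eqref{eq:idea}, which we have not found in earlier work.

\paragraph{Confidence under adaptive sampling.}
Following \citet{dani2008}, \citet{srinivas2010} derive a recursion for the error in the RKHS norm of the current posterior covariance.
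The martingale in this recursion has increments proportional to the very error being bounded.
They truncate it, apply Freedman's inequality, and remove the truncation by induction.
Our martingale has step lengths bounded in advance by the information gain, so none of these steps arises.

The method of mixtures \citep{abbasi2011,chowdhury2017,whitehouse2023} instead integrates exponential supermartingales against a Gaussian measure.
In an RKHS this calls for an auxiliary GP or a limit of finite-dimensional problems.
For a norm bound $B$ it gives the radius $B+\sqrt{2\Gamma_t+2\log(N/\delta)}$, where $\Gamma_t$ is the maximum information gain.
This is sharper than ours for large $\Gamma_t$.
For small $\Gamma_t$ it can exceed the radius that the theorem prescribes, so it does not by itself give the theorem as stated.

\paragraph{Martingales in Hilbert space.}
Dimension-free Azuma--Hoeffding inequalities go back to \citet{kallenberg1991} and \citet{pinelis1994}, and our proof of Lemma~\ref{lem:azuma} uses Pinelis's $\cosh$ potential.
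Two recent papers are closest to ours.
\citet{martinez2025} apply that potential to a martingale normalized by the inverse square root of a growing covariance operator, and obtain Bernstein and Bennett bounds with the same step lengths as ours.
To reach GP-UCB from there, one still needs the ridge error decomposition, the passage between operator and kernel-matrix formulas, and the elliptical potential lemma.
\citet[Appendix~B.2]{mayo2026} uses Halmos's unitary dilation to reduce sums under general predictable contractions to ordinary martingales, in work on adversarial linear bandits.
Identity~\eqref{eq:idea} is a reduction of the same kind, but nested projections need no dilation, and we never introduce a covariance operator.

\paragraph{Geometry of GP regression.}
It is classical that noisy regression is interpolation for the kernel plus white noise \citep[Section~3.4]{kanagawa2018}, and orthogonalizing successive observations is the innovations method \citep{kailath1968}.
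The determinant identity in Lemma~\ref{lem:steps} and the optimism argument in Theorem~\ref{thm:main} are those of \citet{srinivas2010}.

\section{FLIWBO Setting \& Convergence}
\label{sec:main-result}

Let $f$ be a continuous real function on a nonempty compact set $X\subseteq\mathcal X\triangleq[0,1]^D$, with a maximizer $x^\star$.
Let $\mathcal F_t$ be generated by the first $t$ observations and the algorithm's own randomness.
The query $x_t\in X$ is $\mathcal F_{t-1}$-measurable and returns $y_t=f(x_t)+\epsilon_t$.
The noise is conditionally centered and bounded by $\sigma>0$, so $\eta_t\triangleq\epsilon_t/\sigma$ satisfies
\begin{equation}
\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad |\eta_t|\le1\quad\text{a.s.}
\label{eq:noise}
\end{equation}
The regrets are $r_t\triangleq f(x^\star)-f(x_t)$ and $R_T\triangleq\sum_{t\le T}r_t$.

For a kernel $k$ with RKHS $\mathcal H_k$, put $K_t=[k(x_s,x_{s'})]_{s,s'\le t}$, $\mathbf k_t(x)=(k(x,x_s))_{s\le t}$ and $\mathbf y_t=(y_s)_{s\le t}$.
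With weights $a_t(x)=(K_t+\sigma^2I)^{-1}\mathbf k_t(x)$, the posterior mean and variance are
\[
\mu_t(x)=a_t(x)^\top\mathbf y_t,\qquad
\sigma_t^2(x)=k(x,x)-a_t(x)^\top\mathbf k_t(x),
\]
where both scalar products are zero at $t=0$.
The maximum information gain on a set $A$ is
$\gamma_t(k,A)\triangleq\sup_{x_1,\dots,x_t\in A}\frac12\log\det(I+\sigma^{-2}K_t)$.

\subsubsection*{Warp library and policy}
Fix a base kernel $k_0$ on $\mathcal X$ with $k_0(z,z)\le1$, and set
\[
\Gamma_t\triangleq\gamma_t(k_0,\mathcal X),\qquad C_{\mathrm{info}}\triangleq2/\log(1+\sigma^{-2}).
\]
The library consists of $N$ bijections $w_i:X\to E_i\subseteq\mathcal X$, $1\le i\le N$; the source writes $N_\varepsilon$ for $N$.
Branch $i$ has kernel $k_i(x,x')\triangleq k_0(w_i(x),w_i(x'))$ and posterior $(\mu_{i,t},\sigma_{i,t})$, computed from all $t$ observations.
In round $t$, FLIWBO-UCB takes any $\mathcal F_{t-1}$-measurable index $j_t$ and queries
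\begin{equation}
x_t\in\argmax_{x\in X}U_{j_t,t}(x),\qquad
U_{i,t}(x)\triangleq\mu_{i,t-1}(x)+\sqrt{\beta_t}\,\sigma_{i,t-1}(x).
\label{eq:policy}
\end{equation}

\subsection{Library-wide RKHS bounds}
Appendix~\ref{app:proofs} proves the lemmas and the theorem in the order in which they are stated.
Write $\mathcal H(E)$ for the RKHS of $k_0|_{E\times E}$, and $S^m(E)$ for the $L^2$ Sobolev space of integer order $m\ge1$.
As usual, derivatives are taken in the interior of $E$, and Sobolev classes are identified with their continuous representatives.
The hypotheses are those of the source.
They involve one further warp $w_0:X\to E_0\subseteq\mathcal X$, the \emph{witness}, which may lie outside the library.

\begin{assumption}[Witness norm]
\label{ass:witness}
$f=g_0\circ w_0$ for some $g_0\in\mathcal H(E_0)$ of norm at most $B_g$.
\end{assumption}
This covers $g_0\in\mathcal H(\mathcal X)$ as well, since restriction does not increase RKHS norms \citep{aronszajn1950}.

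\begin{assumption}[Equivalent norms]
\label{ass:sobolev}
For $0\le i\le N$, $\mathcal H(E_i)=S^m(E_i)$, and each of the two norms is at most $C_{\mathrm{eq}}$ times the other.
\end{assumption}

\begin{assumption}[Regular warps]
\label{ass:warps}
For $0\le i\le N$, $w_i$ is a $C^m$ diffeomorphism, and the derivatives of $w_i$ and $w_i^{-1}$ up to order $m$ have a common bound.
\end{assumption}
For the witness, this is the source's standing hypothesis on all admissible warps.

\begin{lemma}[RKHS transfer]
\label{lem:transfer}
Under Assumptions~\ref{ass:witness}--\ref{ass:warps}, $f\in\mathcal H_{k_i}$ and $\|f\|_{\mathcal H_{k_i}}\le C_{\mathrm{eq}}^2C_{\mathrm{comp}}B_g$ for $1\le i\le N$, where $C_{\mathrm{comp}}$ depends only on $m$, $D$ and the derivative bound.
\end{lemma}

Let $C_{\mathrm{warp}}$ be this constant, or any other upper bound on $\max_i\|f\|_{\mathcal H_{k_i}}$.
For $\delta\in(0,1)$, the schedule of the source is
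\begin{equation}
\beta_t=2C_{\mathrm{warp}}^2+300\,\Gamma_tL_t^3,\qquad L_t\triangleq\log(tN/\delta).
\label{eq:beta}
\end{equation}

\subsection{Nested projections and confidence}
Fix a kernel $k$ and work in the orthogonal sum $\mathcal H_k\oplus\ell^2$.
Let $\psi_x\triangleq k(\cdot,x)$, and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$.
Represent observation $s$ by the vector $v_s\triangleq\psi_{x_s}+\sigma e_s$, and define
\[
P_t\triangleq\text{the orthogonal projection onto }\{v_1,\dots,v_t\}^\perp,\qquad
u_t\triangleq P_te_t,\qquad
M_t\triangleq\sum_{s\le t}\eta_su_s .
\]
Thus $P_0=I$ and $M_0=0$.
The next two lemmas are deterministic and hold for every sequence of queries and noises.

\begin{lemma}[Projection identity]
\label{lem:projection}
For all $f\in\mathcal H_k$, $t\ge0$ and $x\in X$,
\[
\sigma_t(x)=\|P_t\psi_x\|
\qquad\text{and}\qquad
f(x)-\mu_t(x)=\langle P_t\psi_x,\;f+M_t\rangle .
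\]
\end{lemma}

\subsubsection*{Why adaptive queries cause no difficulty}
The weight that $\mu_t(x)$ gives to $\epsilon_s$ depends on later queries, and hence on $\epsilon_s$ itself.
Lemma~\ref{lem:projection} moves all of this dependence into the vector $P_t\psi_x$.
The Cauchy--Schwarz inequality uses only the length of that vector, which is the posterior standard deviation.
It remains to bound $\|M_t\|$, and this quantity does not involve $x$.

\subsubsection*{Information gain}
\begin{lemma}[Step lengths]
\label{lem:steps}
For every kernel and every $t\ge1$,
\[
\sum_{s\le t}\|u_s\|^2\le\sum_{s\le t}\log\bigl(1+\sigma^{-2}\sigma_{s-1}^2(x_s)\bigr)=\log\det(I+\sigma^{-2}K_t).
\]
For a library kernel the right side is at most $2\Gamma_t$. The sequence $\Gamma_t$ is nondecreasing.
\end{lemma}

\subsubsection*{Uniform confidence}
\begin{lemma}[Azuma--Hoeffding in Hilbert space; after \citealp{pinelis1994}]
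\label{lem:azuma}
Assume~\eqref{eq:noise}.
Let $u_s$ be any $\mathcal F_{s-1}$-measurable vectors in a separable Hilbert space, with $\sum_{s\le n}\|u_s\|^2\le V$ a.s.\ for a constant $V$.
Then $M_n=\sum_{s\le n}\eta_su_s$ satisfies $\mathbb P(\|M_n\|^2>2VL)\le2e^{-L}$ for every $L>0$.
\end{lemma}

A union bound over branches and rounds now gives the confidence intervals.

\begin{lemma}[Confidence on every branch]
\label{lem:confidence}
Under Assumptions~\ref{ass:witness}--\ref{ass:warps}, let $\beta_t$ be given by~\eqref{eq:beta} or by
\begin{equation}
\beta_t=2C_{\mathrm{warp}}^2+24\,\Gamma_tL_t .
\label{eq:smallbeta}
\end{equation}
With probability at least $1-\delta$, every $1\le i\le N$, $t\ge1$ and $x\in X$ satisfy
$|f(x)-\mu_{i,t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{i,t-1}(x)$.
\end{lemma}

\subsection{Cumulative regret of FLIWBO-UCB}
\begin{theorem}[Sublinear cumulative regret; \citealp{source}]
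\label{thm:main}
Suppose Assumptions~\ref{ass:witness}--\ref{ass:warps} hold, and run policy~\eqref{eq:policy} with schedule~\eqref{eq:beta} and any selector.
With probability at least $1-\delta$,
\[
R_T\le2\sqrt{C_{\mathrm{info}}\,N\,T\,\beta_T\,\Gamma_T}\qquad\text{for all }T\ge1 .
\]
On this event $R_T=o(T)$ whenever $\beta_T\Gamma_T=o(T)$, for example when $k_0$ is a Mat\'ern kernel of smoothness $\nu>D/2$.
\end{theorem}
The proof applies unchanged to schedule~\eqref{eq:smallbeta}, which saves a factor $L_T^2$ in the main term of $\beta_T$.

\paragraph{What the proof uses.}
Lemma~\ref{lem:transfer} is the chain rule.
Lemmas~\ref{lem:projection} and~\ref{lem:steps} are the normal equations and one Gram--Schmidt step.
Lemma~\ref{lem:azuma} is convexity and Markov's inequality at a fixed time.
Beyond basic RKHS facts, the regret inequality quotes only the density of smooth functions in Sobolev spaces.
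The Mat\'ern example also uses the published growth rate of $\Gamma_T$, as it does in the source.

\section{Conclusion}
\label{sec:conclusion}

Once each noise variable has its own coordinate, GP posteriors form a nested family of orthogonal projections.
Projecting each noise direction at the moment its query is chosen leaves the posterior error unchanged and produces a martingale with short steps.
This observation replaces the confidence theorem on which the FLIWBO guarantee rested.
It uses nothing about warps, so it also gives a short proof of the fixed-kernel confidence theorem of \citet{srinivas2010}.

\appendix
\section{Proofs of the No-Regret Properties}
\label{app:proofs}

\subsection{RKHS Transfer}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\phi=w_0\circ w_i^{-1}:E_i\to E_0$.
For smooth $g\in S^m(E_0)$ and $|\alpha|\le m$, the chain rule gives
$|\partial^\alpha(g\circ\phi)|\le c\sum_{|\alpha'|\le m}|\partial^{\alpha'}g|\circ\phi$,
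with $c$ depending only on $m$, $D$ and the derivative bound.
Square, integrate and change variables.
Since $\phi^{-1}$ has bounded Jacobian, we obtain the standard estimate
$\|g\circ\phi\|_{S^m(E_i)}\le C_{\mathrm{comp}}\|g\|_{S^m(E_0)}$ \citep{adams2003}.
It extends to all $g\in S^m(E_0)$, because smooth functions are dense in $S^m$ of any open set \citep{meyers1964}.

The bijection $w_i$ only relabels points, so $g\mapsto g\circ w_i$ is an isometry from $\mathcal H(E_i)$ onto $\mathcal H_{k_i}$.
It sends $g_0\circ\phi$ to $f$. Hence
\[
\|f\|_{\mathcal H_{k_i}}=\|g_0\circ\phi\|_{\mathcal H(E_i)}
\le C_{\mathrm{eq}}C_{\mathrm{comp}}\|g_0\|_{S^m(E_0)}
\le C_{\mathrm{eq}}^2C_{\mathrm{comp}}B_g.\qedhere
\]
\end{proof}

\subsection{Projection Identity and Information Gain}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
The vectors $v_1,\dots,v_t$ have Gram matrix $K_t+\sigma^2I$, and $\langle\psi_x,v_s\rangle=k(x,x_s)$.
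By the normal equations,
\[
P_t\psi_x=\psi_x-\sum_{s\le t}[a_t(x)]_s\,v_s .
\]
The inner product with $\psi_x$ gives $\|P_t\psi_x\|^2=\sigma_t^2(x)$.
The vector $F=f+\sum_{s\le t}\eta_se_s$ satisfies $\langle\psi_x,F\rangle=f(x)$ and $\langle v_s,F\rangle=y_s$ for $s\le t$, so the inner product with $F$ gives
$\langle P_t\psi_x,F\rangle=f(x)-\mu_t(x)$.
Finally, $P_t\psi_x$ lies in the range of $P_s$ for every $s\le t$.
We may therefore replace each $e_s$ in $F$ by $P_se_s=u_s$ without changing this inner product.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Put $q_s=\sigma_{s-1}^2(x_s)=\|P_{s-1}\psi_{x_s}\|^2$.
The vector $e_s$ is orthogonal to $\psi_{x_s}$ and to $v_1,\dots,v_{s-1}$.
So the Gram--Schmidt vector
\[
h_s\triangleq P_{s-1}v_s=P_{s-1}\psi_{x_s}+\sigma e_s
\]
has $\|h_s\|^2=q_s+\sigma^2$ and $\langle e_s,h_s\rangle=\sigma$, and $u_s$ is $e_s$ minus its component along $h_s$.
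Since $1-1/z\le\log z$,
\[
\|u_s\|^2=1-\frac{\sigma^2}{q_s+\sigma^2}\le\log(1+\sigma^{-2}q_s).
\]
A Gram determinant is the product of the squared Gram--Schmidt lengths, so $\det(K_t+\sigma^2I)=\prod_{s\le t}(q_s+\sigma^2)$.
This proves the displayed claim.

The matrix $K_t$ of a library kernel $k_i$ is that of $k_0$ at the points $w_i(x_s)\in\mathcal X$, which gives the bound $2\Gamma_t$.
For $k_0$ itself, appending a point adds a nonnegative term to the sum of logarithms, so $\Gamma_t$ is nondecreasing.
\end{proof}

\subsection{Uniform Confidence}

\begin{proof}[Proof of Lemma~\ref{lem:azuma}]
Fix vectors $a,b$ and a centered random variable $\eta\in[-1,1]$. Then
\[
\|a+\eta b\|^2\le\|a\|^2+\|b\|^2+2\eta\langle a,b\rangle .
\]
The right side lies between $(\|a\|-\|b\|)^2$ and $(\|a\|+\|b\|)^2$, and its mean is the midpoint of that interval.
The function $\cosh\sqrt z=\sum_{j\ge0}z^j/(2j)!$ is increasing and convex for $z\ge0$.
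Bounding it by its chord gives
\begin{align*}
\mathbb E\cosh\|a+\eta b\|
&\le\tfrac12\cosh(\|a\|-\|b\|)+\tfrac12\cosh(\|a\|+\|b\|)\\
&=\cosh\|a\|\,\cosh\|b\|\le e^{\|b\|^2/2}\cosh\|a\|.
\end{align*}
For $\lambda>0$, apply this conditionally on $\mathcal F_{t-1}$ with $a=\lambda M_{t-1}$ and $b=\lambda u_t$.
It shows that $\cosh(\lambda\|M_t\|)\exp\bigl(-\frac{\lambda^2}2\sum_{s\le t}\|u_s\|^2\bigr)$ has nonincreasing expectation, starting from $1$.
Hence $\mathbb E\cosh(\lambda\|M_n\|)\le e^{\lambda^2V/2}$, and Markov's inequality gives
$\mathbb P(\|M_n\|>\rho)\le2e^{\lambda^2V/2-\lambda\rho}$.
Take $\rho=\sqrt{2VL}$ and $\lambda=\rho/V$. (If $V=0$, then $M_n=0$ a.s.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Let $M_{i,t}$ be the sum $M_t$ built from $k_i$; the space $\mathcal H_{k_i}\oplus\ell^2$ is separable by Assumption~\ref{ass:sobolev}.
Each $u_s$ is determined by $x_1,\dots,x_s$ and so is $\mathcal F_{s-1}$-measurable.
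For $t\ge2$, Lemma~\ref{lem:steps} lets us apply Lemma~\ref{lem:azuma} with $n=t-1$, $V=2\Gamma_t$ and $L=3L_t$:
\[
\mathbb P\bigl(\|M_{i,t-1}\|^2>12\Gamma_tL_t\bigr)\le2\Bigl(\frac{\delta}{tN}\Bigr)^3\le\frac{2\delta}{Nt^3}.
\]
Since $\sum_{t\ge2}t^{-3}\le\frac12$, with probability at least $1-\delta$ none of these events occurs.
In that case
\[
2C_{\mathrm{warp}}^2+2\|M_{i,t-1}\|^2\le\beta_t\qquad\text{for all $i$ and all $t\ge1$},
\]
under either schedule.
Indeed $M_{i,0}=0$, and for $t\ge2$ we have $L_t>\frac12$, so $24L_t\le300L_t^3$.
Lemmas~\ref{lem:transfer} and~\ref{lem:projection} and the Cauchy--Schwarz inequality now give, for every $x\in X$,
\[
|f(x)-\mu_{i,t-1}(x)|\le\bigl(C_{\mathrm{warp}}+\|M_{i,t-1}\|\bigr)\,\sigma_{i,t-1}(x)\le\sqrt{\beta_t}\,\sigma_{i,t-1}(x).\qedhere
\]
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q_{i,t}=\sigma_{i,t-1}^2(x_t)\in[0,1]$.
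On the event of Lemma~\ref{lem:confidence},
\[
f(x^\star)\le U_{j_t,t}(x^\star)\le U_{j_t,t}(x_t)\le f(x_t)+2\sqrt{\beta_t\,q_{j_t,t}} .
\]
The schedule is nondecreasing, so $r_t^2\le4\beta_T\sum_iq_{i,t}$ for $t\le T$.
By concavity, $q\le\frac12C_{\mathrm{info}}\log(1+\sigma^{-2}q)$ on $[0,1]$.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:steps} then give
\[
R_T^2\le T\sum_{t\le T}r_t^2
\le2C_{\mathrm{info}}T\beta_T\sum_{i=1}^N\sum_{t\le T}\log(1+\sigma^{-2}q_{i,t})
\le4C_{\mathrm{info}}NT\beta_T\Gamma_T .
\]
This is the claimed bound, and it yields $R_T=o(T)$ when $\beta_T\Gamma_T=o(T)$.

For a Mat\'ern kernel with $\nu>\frac12$, $\Gamma_T=O(T^{D/(2\nu+D)})$ up to powers of $\log T$ \citep{vakili2021,iwazaki2025}.
Then $\beta_T\Gamma_T=O(T^{2D/(2\nu+D)})$ up to powers of $\log T$, which is $o(T)$ when $\nu>D/2$.
\end{proof}

\end{document}
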